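# A Short Proof That the Control Function Estimator Is Two Stage Least Squares with Augmented Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two stage least squares and the control function method both use instrumental variables to estimate a treatment effect under unmeasured confounding. They agree when the effect is linear and generally disagree otherwise. Guo and Small (2016) showed that agreement is restored when two stage least squares is given one constructed instrument for each nonlinear term. This paper gives a short, self-contained proof of their theorem for any number of nonlinear terms, covariates and instruments. The regressions that construct the extra instruments already show that every first stage residual is a multiple of the control function. One substitution then shows that the two least squares criteria differ by a constant. No matrix is inverted and no rank condition is needed. The only hypothesis, which is implicit in the original theorem, is shown to be necessary.

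**Keywords:** Control Function Estimator, Instrumental Variable Method, Orthogonal Projection, Two Stage Least Squares Estimator.

## 1. Introduction

In an observational study, the treatment and the outcome may share causes that were not recorded. An instrumental variable supplies variation in the treatment that is free of these causes, and there are two standard ways to use it. Two stage least squares replaces each treatment term in the outcome regression by its prediction from the instruments and covariates. The control function method keeps the treatment terms and adds the residual from predicting the treatment as a further regressor. See Imbens & Wooldridge (2007) for a review.

For a linear treatment effect, the two methods give the same estimate. This fact is attributed to Telser (1964); see Kline & Walters (2019, Remark 1). Its classical proof writes the treatment as its prediction plus an orthogonal residual, as in the regression form of the test of Hausman (1978). For a nonlinear effect, Guo & Small (2016) showed that the control function estimator equals two stage least squares with an explicitly augmented set of instruments. This is their main theorem, stated with increasing generality as Theorems 3 to 6 (numbering follows their arXiv version). It underlies their pretest estimator and its implementation by Koo et al. (2023). In related work, Breitung et al. (2023, Remark 2) use partial regression to write a different control function estimator as a just identified instrumental variable estimator.

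The original proof is the only one of the nonlinear theorem that I know. It first removes the control function using the theorem of Frisch & Waugh (1933) and Lovell (1963). It then compares two auxiliary regressions, expands each treatment term in successively orthogonalized instruments, and checks the first stage regressions one at a time. This is written out for two and three treatment terms, and the general case is referred to the same argument.

The proof given here treats all cases at once, in two steps. First, the augmented instruments matter only through their span, so the orthogonalization can be ignored. The first stage can then be read off from the definitions: each treatment term is its fitted value plus a multiple of the control function. Second, the classical substitution from the linear case finishes the proof. That substitution is not new, and the instruments and the theorem are due to Guo and Small. The contribution is the direct reduction in the first step.

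Section 2 describes the model and the two estimators. Section 3 states the equivalence and the necessity of its hypothesis. Section 4 compares the proofs and records some consequences, and Section 5 concludes. The proofs are in the Appendix.

## 2. Set up of model and description of estimators

### 2.1 Set up of model

Let $y_1$ be the outcome, $y_2$ the treatment, $\mathbf z_1$ the covariates and $\mathbf z_2$ the instruments. Both $\mathbf z_1$ and $\mathbf z_2$ may be vectors. The model is

$$
\begin{aligned}
y_1&=\beta_0+\beta_1g_1(y_2)+\cdots+\beta_kg_k(y_2)+\beta_{k+1}^T\mathbf z_1+u_1,\\
y_2&=\alpha_0+\alpha_1^T\mathbf J(\mathbf z_1)+\alpha_2^T\mathbf H(\mathbf z_2)+v_2,
\end{aligned}
$$

where $g_1(y_2)=y_2$ and the functions $g_2,\dots,g_k,\mathbf J,\mathbf H$ are known. The model only motivates the estimators. The results below are algebraic and use no assumption on the errors.

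From now on, each variable stands for its column, or columns, of $n$ observed values. Write $g_j$ for the column $g_j(y_2)$ and $\mathbf 1$ for the column of ones, and put

$$
X=(\mathbf 1,g_1,\dots,g_k,\mathbf z_1),\qquad Z=(\mathbf 1,\mathbf J(\mathbf z_1),\mathbf H(\mathbf z_2)).
$$

The notation $w\sim A+B$ means least squares regression of $w$ on an intercept and the columns of $A$ and $B$. Its fitted value is the orthogonal projection of $w$ onto the span of the regressors. Its residual is written $\operatorname{resid}(w\sim A+B)$. An *estimate* is any coefficient vector that minimizes the residual sum of squares.

### 2.2 Description of the control function estimator

---

**Algorithm 1** Control function estimator

**Input:** $y_1$, $X$ and $Z$.

**Output:** An estimate $\widehat\beta^{\mathrm{CF}}$.

1. Compute the control function $e=\operatorname{resid}(y_2\sim Z)$.
2. Minimize $\|y_1-Xb-\rho e\|^2$ over $(b,\rho)$ and return $b$.

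---

### 2.3 Description of two stage least squares with augmented instruments

---

**Algorithm 2** Augmented two stage least squares estimator (Guo & Small, 2016)

**Input:** $y_1$, $X$, $Z$ and the residual $e$ of Algorithm 1.

**Output:** An estimate $\widehat\beta^{\mathrm{Aug}}$.

1. For $j=2,\dots,k$ in turn, compute
$$
\widetilde g_j=\operatorname{resid}(g_j\sim e),\qquad r_j=\operatorname{resid}(\widetilde g_j\sim Z+r_2+\cdots+r_{j-1}).
$$
2. For $j=1,\dots,k$, let $\widehat g_j$ be the fitted value of $g_j\sim Z+r_2+\cdots+r_k$. Put
$$
\widehat X=(\mathbf 1,\widehat g_1,\dots,\widehat g_k,\mathbf z_1).
$$
3. Minimize $\|y_1-\widehat Xb\|^2$ over $b$ and return $b$.

---

**Remark 1** *The column $r_j$ is the instrument $error.iv_{j-1}$ of Guo and Small's Theorems 5 and 6. For $k=2$ and $k=3$ they describe the construction slightly differently. In every version, $r_j$ is $\widetilde g_j$ minus a linear combination of the columns of $Z$ and $r_2,\dots,r_{j-1}$. The proof uses nothing else about $r_j$, so it covers all of these versions.*

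### 2.4 Assumption on the covariates

**Assumption 1** *The covariates are orthogonal to the control function: $\mathbf z_1^Te=0$.*

This holds automatically when the covariates are among the first stage regressors, as they are in Theorems 3, 4 and 5 of Guo and Small. Their Theorem 6 allows a general $\mathbf J(\mathbf z_1)$ and leaves the inclusion of $\mathbf z_1$ implicit. Their argument uses $\mathbf z_1^Te=0$ in the proof of their Theorem 1.

## 3. Relation between the two estimators

### 3.1 Equivalence for the general nonlinear model

**Theorem 1** *Let $k\ge1$ and suppose that Assumption 1 holds. There is a number $C$, not depending on $b$, such that*

$$
\min_{\rho}\|y_1-Xb-\rho e\|^2=\|y_1-\widehat Xb\|^2+C\qquad\text{for all } b. \tag{1}
$$

*Hence the control function method and two stage least squares with instruments $Z,r_2,\dots,r_k$ have the same set of estimates. In particular, if either estimate is unique, then so is the other, and $\widehat\beta^{\mathrm{CF}}=\widehat\beta^{\mathrm{Aug}}$.*

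**Proof** See Appendix A. ∎

Theorem 1 gives Theorems 3 to 6 of Guo and Small. The equality covers the intercept and the covariate coefficients as well as the treatment coefficients.

### 3.2 Necessity of the assumption on the covariates

The next result is not used to prove Theorem 1. It shows that Assumption 1 gives up no generality, since the equivalence is false without it.

**Theorem 2** *If Assumption 1 fails, there is an outcome vector for which the two methods have different sets of estimates. The treatment coefficients themselves can differ, even when both estimates are unique.*

**Proof** See Appendix A. ∎

## 4. Discussion

The closest earlier statements to the first step of the proof are the decompositions (35) and (36) of Guo and Small. These expand $g_2$ and $g_3$ in the individual instruments, and further orthogonality arguments then identify each first stage fit. The proof here needs only that $\widetilde g_j$ lies in the span of the instruments and that $e$ is orthogonal to this span. The table shows what becomes of each part of the original argument.

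| Part of the original proof | Counterpart here |
|---|---|
| Frisch–Waugh–Lovell theorem (Lemma 7, quoted) and its application (Theorem 1) | One expansion of a square, equation (4) |
| Comparison of two auxiliary regressions (Theorem 2) | Not needed |
| Orthogonality of the extra instruments to $Z$ and to each other | Not needed |
| A check of each first stage regression | Read off from the definitions, equation (2) |
| Proofs for $k=2$ and $k=3$, extended by analogy | One argument for all $k$ |

The argument has three further consequences.

First, the successive orthogonalization in Algorithm 2 can be skipped. The instruments $Z,\widetilde g_2,\dots,\widetilde g_k$ have the same span and give the same estimator.

Second, (1) holds at every $b$ and not only at the minimum. The methods therefore still agree when both second stages are given the same constraint or additive penalty on $b$, with $\rho$ left free. Examples are a monotonicity constraint on the effect curve and a ridge penalty.

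Third, the proof never uses that $g_2,\dots,g_k$ are functions of the treatment alone. They may be arbitrary columns, such as interactions of the treatment with covariates.

All of these statements concern point estimates. The validity of the extra instruments, and the effect of their construction on standard errors, are separate statistical questions.

## 5. Conclusion

With the augmented instruments of Guo and Small, every first stage residual is a multiple of the control function. This is the property that makes the two methods agree for a linear effect, and it holds by construction for any number of nonlinear terms. The nonlinear equivalence therefore follows from the same calculation as the linear one.

## Appendix A. Proofs of the theorems

**Proof** [Proof of Theorem 1]

*Step 1: the first stage.* Let $S=\operatorname{span}(Z,r_2,\dots,r_k)$. Each $r_j$ differs from $\widetilde g_j$ by a combination of the columns listed before it, so

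$$
S=\operatorname{span}(Z,\widetilde g_2,\dots,\widetilde g_k).
$$

Residuals are orthogonal to their regressors, so $e\perp Z$ and $\widetilde g_j\perp e$. Thus $e\perp S$. The regressions that define $e$ and $\widetilde g_j$ have the form

$$
g_1=Za+e,\qquad g_j=(m_j\mathbf 1+\widetilde g_j)+c_je\quad(2\le j\le k). \tag{2}
$$

Each equation splits $g_j$ into a vector in $S$ and a vector orthogonal to $S$. The first part is therefore the projection $\widehat g_j$. With $c=(0,1,c_2,\dots,c_k,0,\dots,0)^T$, this says

$$
X=\widehat X+ec^T. \tag{3}
$$

*Step 2: the second stage.* Put $\tau=\rho+c^Tb$, so that $Xb+\rho e=\widehat Xb+\tau e$ by (3). We have $\widehat X^Te=0$, because $e\perp S$ and $\mathbf z_1^Te=0$. Expanding the square gives

$$
\|y_1-Xb-\rho e\|^2=\|y_1-\widehat Xb\|^2+\left(\tau^2\|e\|^2-2\tau\,e^Ty_1\right). \tag{4}
$$

For fixed $b$, the number $\tau$ ranges over $\mathbb R$ as $\rho$ does. Minimizing over $\rho$ gives (1) with $C=\min_\tau\left(\tau^2\|e\|^2-2\tau\,e^Ty_1\right)$. Two functions of $b$ that differ by a constant have the same minimizers. ∎

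**Proof** [Proof of Theorem 2]

Take $y_1=e$. Then $(b,\rho)=(0,1)$ fits exactly, so $b=0$ is a control function estimate. It minimizes $\|e-\widehat Xb\|^2$ only if $\widehat X^Te=0$, which requires $\mathbf z_1^Te=0$. This proves the first claim.

For the second claim, let $n=6$, $k=2$, $g_2(y_2)=y_2^2$, $\mathbf J(z_1)=z_1^2$ and $\mathbf H(z_2)=(z_2,z_2^2)$, with

$$
z_1=(0,0,0,-1,1,1)^T,\quad z_2=(-1,0,1,-1,0,1)^T,\quad y_2=(0,-1,1,-2,1,1)^T.
$$

The vector $y_2-z_2=(1,-1,0,-1,1,0)^T$ is orthogonal to $\mathbf 1,z_1^2,z_2,z_2^2$, so it equals $e$. Step 1 above did not use Assumption 1, so (3) holds and $\widehat g_1=z_2$.

Suppose that $b_0\mathbf 1+b_1y_2+b_2y_2^2+b_3z_1+\rho e=0$. Rows 3, 5 and 6 give $b_3=\rho=0$. Row 1 then gives $b_0=0$, and rows 2 and 3 give $b_1=b_2=0$. So $(X,e)$ has full column rank, and by (3) so does $(\widehat X,e)$. Both estimates are therefore unique, and $\widehat\beta^{\mathrm{CF}}=0$ when $y_1=e$.

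If both treatment coefficients of $\widehat\beta^{\mathrm{Aug}}$ were zero, its second stage residual would be $e-b_0\mathbf 1-b_3z_1$ for some $b_0,b_3$. This residual must be orthogonal to $\widehat g_1=z_2$, to $\mathbf 1$ and to $z_1$. Since $z_2^Te=z_2^T\mathbf 1=0$ and $z_2^Tz_1=2$, the first condition gives $b_3=0$. The second then gives $b_0=0$, and the third gives $z_1^Te=0$. But $z_1^Te=2$, a contradiction. ∎
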